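# Note: On Nonnegative Monte Carlo Weights That Are Rate-Optimal for Every Order of Sobolev Smoothness

Claude

*Autonomous unpublished manuscript*

DiCiccio and Glynn (1995) weighted $n$ independent uniform points by their locations and obtained an error of order $n^{-2}$ for twice continuously differentiable integrands on $[0,1]$. This note treats independent uniform points in the unit cube of any fixed dimension $d$. Given $\epsilon>0$, we construct nonnegative weights, summing to one and depending only on the locations, that give an exactly unbiased estimator with at most $1+\epsilon$ times the variance of the sample mean. For all $s$ at once, these weights attain the optimal root mean square error $n^{-1/2-s/d}$ on integrands with $s$ square-integrable derivatives. On integrands analytic in a neighborhood of the cube their error is $O(\exp(-cn^{1/(2d+1)}))$, and no nonnegative weights can improve the exponent $1/(2d+1)$ in the worst case. A variant of fixed order $r$ has a normal limit at rate $n^{-1/2-r/d}$ when the integrand has $r$ square-integrable derivatives.

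(*Simulation; Monte Carlo Methods; Numerical Integration*)

## 1. Introduction

The sample mean of $n$ function values at independent uniform points estimates an integral with an error of order $n^{-1/2}$. It has several virtues that offset this slow rate. It is unbiased, its weights are nonnegative and sum to one, it needs no knowledge of the smoothness of the integrand, and it obeys a central limit theorem.

DiCiccio and Glynn (1995) showed that the same points yield the rate $n^{-2}$ in one dimension, for twice continuously differentiable integrands, when each point is weighted by the length of the interval nearest to it. They raised the possibility of faster rates for smoother integrands and of similar gains in higher dimensions. The best possible order for a prescribed Sobolev smoothness is now known, and it can be reached with independent points (Krieg, Novak, and Sonnleitner 2022). However, that method is built for a given maximal smoothness, and its weights may be negative.

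This note shows that, on the unit cube, neither concession is necessary. Our main result gives one system of nonnegative weights that is exactly unbiased and has the optimal order for every integer Sobolev smoothness simultaneously. Its variance never exceeds that of the sample mean by more than a prescribed factor $1+\epsilon$. For analytic integrands it attains the best stretched-exponential order available to nonnegative weights. If the order of the rule is instead held fixed, the error has a centered normal limit at the optimal rate for that order. In the setting of DiCiccio and Glynn, the first rule has error $o(n^{-5/2})$, and the second has a normal limit at rate $n^{-5/2}$.

## 2. Description of the Main Results

Let $Q=[0,1]^d$, let $\lambda$ denote Lebesgue measure, and write $\mu(f)$ for the integral of $f$ with respect to a measure $\mu$. Let $U_1,\ldots,U_n$ be independent and uniform on $Q$. We estimate $\alpha=\lambda(f)$ by

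$$\hat\alpha_n=\sum_{i=1}^n w_i(n)f(U_i),$$

where the weights are functions of $U_1,\ldots,U_n$. Equal weights give variance $\sigma^2/n$, where $\sigma^2=\operatorname{var}f(U_1)$. For $d=1$ and $f\in C^2[0,1]$, DiCiccio and Glynn proved that their randomized midpoint rule $\hat\alpha_n^{\rm mid}$ satisfies

$$n^2(\hat\alpha_n^{\rm mid}-\alpha)\Rightarrow \tfrac12f'(0)(Y_0^2-1)-\tfrac12f'(1)(Y_1^2-1),\tag{2.1}$$

with $Y_0,Y_1$ independent standard exponential variables. Unless $f'$ vanishes at both endpoints, further smoothness cannot improve this rate.

Our weights are assembled from a local rule. Cut a box $B$ into congruent cells. A *stratified sample* $S$ on $B$ consists of $k$ independent uniform points in each cell, regarded as a measure that divides the volume of each cell equally among its points. Let $\Pi_m$ be the polynomials of total degree at most $m$. From the values of $f$ on $S$ one can form a polynomial fit $Af$, linear in $f$, with $Af=f$ for $f\in\Pi_m$. Let $S'$ be a second, independent stratified sample with fit $A'$. Using each fit as a control variate for the other sample gives

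$$\rho_B(f)=\tfrac12\{S(f)-(S-\lambda)(A'f)\}+\tfrac12\{S'(f)-(S'-\lambda)(Af)\},\tag{2.2}$$

where $\lambda$ is restricted to $B$. This rule is unbiased and is exact on $\Pi_m$. With the fit defined in the Appendix, its weights are positive as soon as there are enough cells.

Two difficulties remain. Independent points leave some cells empty, and a fixed degree $m$ cannot serve every smoothness. Both are handled by nested partitions of $Q$ into boxes, at levels $j=0,\ldots,J$. The boxes at level $0$ have volume of order $1/n$, and the only box at level $J$ is $Q$. The boxes at level $j-1$ contained in a box at level $j$ are its *children*. Each level has its own degree $m_j$ and its own group of sample points, and level $0$ receives nearly all of the points. A box is *good* if its cells contain enough points of its group to supply $S$ and $S'$, and is *bad* otherwise.

Every good box $B$ is given a rule $\mu_B$. If $B$ is at level $0$, or has a bad child, then $\mu_B=\rho_B$. Otherwise, let $\tilde\mu_B$ be the sum of the rules of its children, and set

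$$\mu_B(f)=(1-\beta_j)\{\tilde\mu_B(f)-(\tilde\mu_B-\lambda)(Af)\}+\beta_j\rho_B(f),\tag{2.3}$$

where $j$ is the level of $B$. The subtraction raises the degree of exactness from $m_{j-1}$ to $m_j$ without introducing bias. It also creates negative weights. These are very small, because $\tilde\mu_B$ is already accurate on much smaller boxes, and a very small $\beta_j$ suffices to offset them. Finally, $\hat\alpha_n=\mu_Q(f)$ if $Q$ is good, and $\hat\alpha_n=f(U_n)$ if not. The point $U_n$ belongs to no group.

The rule has an *order* $r\in\{1,2,\ldots,\infty\}$. For $r=\infty$ the degrees $m_j$ increase without bound. For finite $r$ we take $m_j=r-1$ and $\beta_j=0$, and (2.3) reduces to $\mu_B=\tilde\mu_B$. The remaining parameters are specified in the Appendix and depend only on $n$, $d$, $r$, and a tolerance $\epsilon>0$. For $n$ below a threshold, the sample mean is used.

Let $W_p^s$ be the Sobolev space of functions on $Q$ whose weak derivatives up to order $s$ lie in $L^p$. For a bounded open set $\Omega\subset\mathbb C^d$ containing $Q$, let $\mathcal A(\Omega)$ be the set of functions that are holomorphic on $\Omega$, bounded there by $1$, and real on $Q$. Our main result is the following theorem. All proofs are in the Appendix.

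**Theorem 1.** *Let $d\ge1$ and $\epsilon>0$. The weights of order $r=\infty$ are nonnegative, sum to one, and have the following properties for every $n\geq 1$.*

*(a) If $f$ is integrable, then $E\hat\alpha_n=\alpha$.*

*(b) If $f$ is square-integrable, then $\operatorname{var}\hat\alpha_n\le(1+\epsilon)\sigma^2/n$.*

*(c) For each integer $s\ge0$ and each $p\in[1,2]$, there is a constant $C=C(d,\epsilon,s,p)$ such that, for all $f\in W_p^s$,*

$$(E|\hat\alpha_n-\alpha|^p)^{1/p}\le C\,n^{-s/d-1+1/p}\,\|f\|_{W_p^s}.\tag{2.4}$$

*(d) For each $\Omega$, there are positive constants $C$ and $c$, depending on $d$, $\epsilon$, and $\Omega$, such that, for all $f\in\mathcal A(\Omega)$,*

$$(E|\hat\alpha_n-\alpha|^2)^{1/2}\le C\exp(-cn^{1/(2d+1)}).$$

The weights in Theorem 1 do not depend on $s$, $p$, or $\Omega$. Since $W_2^{s+1}$ is dense in $W_2^s$, applying (2.4) with both $s$ and $s+1$ shows that the root mean square error is $o(n^{-1/2-s/d})$ for each fixed $f\in W_2^s$. In particular, under the hypothesis of (2.1), $n^{5/2}(\hat\alpha_n-\alpha)\to0$ in mean square. If $f\in C^\infty(Q)$, the error decays faster than every power of $n$.

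The counterpart of the limit law (2.1) is obtained by fixing the order. Write $\nabla^rf$ for the vector of partial derivatives of $f$ of order $r$.

**Theorem 2.** *Let $d\ge1$, $\epsilon>0$, and $1\le r<\infty$. The weights of order $r$ are nonnegative, sum to one, and satisfy (a), (b), and, for $s\le r$, (c) of Theorem 1, with constants that may depend on $r$. Moreover, there is a positive definite matrix $\Gamma$, depending only on $d$, $\epsilon$, and $r$, such that, for every $f\in W_2^r$,*

$$n^{1/2+r/d}(\hat\alpha_n-\alpha)\Rightarrow\tau(f)N(0,1),\qquad \tau^2(f)=\int_Q(\nabla^rf)^{\top}\Gamma\,\nabla^rf\,dx,\tag{2.5}$$

*and $n^{1+2r/d}\operatorname{var}\hat\alpha_n\to\tau^2(f)$.*

Taking $d=1$ and $r=2$ replaces the rate $n^{-2}$ in (2.1) by $n^{-5/2}$, under a weaker hypothesis. The limit is now centered and normal, with variance proportional to $\int (f'')^2$. In general, $\tau(f)>0$ unless $f\in\Pi_{r-1}$. Apart from that case, a fixed number of independent batches therefore yields an asymptotically exact Student $t$ interval for $\alpha$.

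The next theorem shows in what sense parts (b), (c), and (d) of Theorem 1 are best possible.

**Theorem 3.** *(a) For each integer $s\ge0$ and each $p\in[1,2]$, there is a $c>0$ such that every estimator based on $\{(U_i,f(U_i)):i\le n\}$ has worst-case mean absolute error at least $cn^{-s/d-1+1/p}$ over the unit ball of $W_p^s$.*

*(b) For each $\Omega$, there is a $C$ such that every estimator $\sum_iw_if(U_i)$ with nonnegative weights, however chosen, has worst-case root mean square error at least $\exp(-Cn^{1/(2d+1)})$ over $\mathcal A(\Omega)$.*

*(c) Suppose that nonnegative weights depend only on the locations, sum to one, and give mean square error at most $\sigma^2/n$ for every square-integrable $f$. Then they all equal $1/n$ almost surely.*

Part (a) is classical, and the bound holds even when the points may be chosen freely (Bakhvalov 1959, Novak 1988). Part (b) reflects the chance that the sample misses a small corner of the cube. Part (c) shows that the factor $1+\epsilon$ cannot be removed.

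Weighted rules on independent points go back to Yakowitz, Krimmel, and Szidarovszky (1978). In one dimension, Einmahl and van Zuijlen (1998) obtained a normal limit at rate $n^{-7/2}$ for a Simpson rule that also uses the endpoint values, and Stehr and Kiderlen (2020) studied Newton–Cotes rules on stationary point processes. In general dimension, Leluc et al. (2025) reached the rate $n^{-1/2-s/d}$ for Hölder exponents $s\le1$.

The closest earlier result is that of Krieg, Novak, and Sonnleitner (2022); see also Blanchet et al. (2023). They obtain the order in (2.4) for the mean absolute error when $s>d/p$, on a much wider class of domains than we consider. Their moving least squares algorithm works up to a smoothness fixed in advance and does not control the signs of the weights. They give no limit law. The device of passing to a larger region where the sample is sparse appears in their work.

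Positive weights on random points have been studied by Migliorati and Nobile (2022) and by Neumayer, Schäfer, and Ullrich (2026). For $s>d/2$, the latter obtain the order $(n/\log n)^{-s/d}$ on independent points, for the error taken uniformly over a Sobolev ball. Under that criterion the additional factor $n^{-1/2}$ is not available. When the points may be designed, unbiased rules of optimal order are given by Haber (1969) and Chopin and Gerber (2024), and Krieg and Novak (2017) use randomized lattices to obtain one that is optimal for all $s>d/2$. We know of no earlier weights on independent points that attain $n^{-1/2-s/d}$ for all $s$ at once, or that are nonnegative and attain it for an arbitrary prescribed $s$.

Several of our ingredients are borrowed. The use of an independently fitted control variate in (2.2) is standard (Bakhvalov 1959; Oates, Girolami, and Chopin 2017). Deriving positive weights from an $L^1$ sampling inequality follows Mhaskar, Narcowich, and Ward (2001). The need for about $m^2$ evenly spread points to support a nonnegative rule of degree $m$ on an interval goes back at least to Wilson (1970), and Glaubitz (2021) discusses the resulting root-exponential convergence on deterministic points. The recursion (2.3) is what allows positivity, exact unbiasedness, and unbounded order to be combined without losing a logarithmic factor.

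## 3. Conclusions

On the unit cube, the locations of independent uniform points carry enough information to attain the optimal order for every integer Sobolev smoothness with one unbiased convex combination of the function values. The same combination has the best stretched-exponential order that nonnegative weights permit for analytic integrands. The limit law (2.5) is proved for the rules of finite order, and we claim none for the rule of Theorem 1. Our constants and sample size threshold are very large and grow with $d$, and the weights must be recomputed when $n$ changes. Weights with the same guarantees and practical constants remain to be found.

## Appendix

Write $|B|$ for the volume of $B$, $\|\cdot\|_{p,B}$ for the norm of $L^p(B)$, $\|\cdot\|_p$ for that of $L^p(Q)$, and $\|X\|_{(p)}=(E|X|^p)^{1/p}$. Boxes and cells are taken half-open so that they form partitions. The positive constants $C$ and $c$ may change from line to line and never depend on $n$.

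A polynomial $q$ of degree at most $D$ on $[0,1]$ satisfies

$$\|q'\|_\infty\le2D^2\|q\|_\infty,\qquad\|q'\|_1\le\kappa D^2\|q\|_1,\qquad\|q\|_\infty\le(D+1)^2\|q\|_1,\tag{A.1}$$

where $\kappa$ is an absolute constant. The first is Markov's inequality, the second is due to Hille, Szegő, and Tamarkin (1937), and the third follows by expanding $q$ in Legendre polynomials. In several variables we apply them one coordinate at a time.

Let $F_m$ be the average of the Legendre partial sum operators of degrees $0,\ldots,m$. Gronwall's theorem states that the $F_m$ are uniformly bounded on $C[0,1]$; see Dai and Xu (2013, §2.4).

**CONSTRUCTION OF THE LOCAL RULE.** Fix a box $B$ and a degree $m$, with $m=r-1$ if $r$ is finite. The displayed estimates in this step are invariant under coordinatewise affine maps, so we take $B=Q$ in proving them.

We first choose a polynomial space $R\supset\Pi_m$ and a symmetric kernel $v(x,y)$ with $v(\cdot,y)\in R$.

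- If $r<\infty$, then $R=\Pi_m$, and $v$ is the kernel of the orthogonal projection onto $R$.
- If $r=\infty$, then $R$ consists of the polynomials of degree at most $2m+1$ in each variable, and $v$ is the $d$-fold tensor product of the kernel of $2F_{2m+1}-F_m$. This operator is the average of the partial sums of degrees $m+1,\ldots,2m+1$.

For a signed measure $\nu$, put $V\nu=\int v(\cdot,y)\nu(dy)$. In both cases $V(q\lambda)=q$ for $q\in\Pi_m$, and $\sup_y\int|v(x,y)|\,dx\le\Lambda$, where $\Lambda$ depends only on $d$ and $r$.

Cut each side of $B$ into $G=\gamma(m+1)^2$ equal parts, where $\gamma$ is an integer. On an interval, a smooth function differs from its mean by at most the integral of the absolute value of its derivative. Applying this in each coordinate gives, for a cell $\Delta$ and $x\in\Delta$,

$$\Big||\Delta|\,q(x)-\int_\Delta q\Big|\le\sum_{\emptyset\ne I\subset\{1,\ldots,d\}}G^{-\#I}\|\partial_Iq\|_{1,\Delta},$$

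where $\partial_I=\prod_{i\in I}\partial_i$. Average over the points of $S$ in $\Delta$, sum over the cells, and use (A.1). For every realization of $S$ and every $q$ of degree at most $4m+2$ in each variable, this yields

$$|(S-\lambda)(q)|\le\theta\|q\|_{1,B},\qquad\theta=(1+16\kappa/\gamma)^d-1.\tag{A.2}$$

We require $\gamma$ to be so large that $4\Lambda\theta\le1$.

Define $T:R\to R$ by $Tq=V(q(\lambda-S))$. If $|g|\le1$, then $V(g\lambda)\in R$ and $|V(g\lambda)|\le\Lambda$. By the symmetry of $v$ and (A.2),

$$\|Tq\|_1=\sup_{|g|\le1}(\lambda-S)\big(q\,V(g\lambda)\big)\le\theta\Lambda\|q\|_1\le\tfrac14\|q\|_1.$$

We may therefore define the fit by $Af=(\mathrm{Id}-T)^{-1}V(fS)$. For $q\in\Pi_m$ we have $V(qS)=q-Tq$. Hence

$$Aq=q\quad(q\in\Pi_m),\qquad\|Af\|_{1,B}\le2\Lambda S(|f|).\tag{A.3}$$

A linear functional of $f$ that is bounded in absolute value by $tS(|f|)$ is a signed measure lying between $-tS$ and $tS$. By (A.2) and (A.3), $|(S'-\lambda)(Af)|\le S(|f|)/2$, and the same holds with the two samples exchanged. Thus, as measures,

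$$\tfrac14(S+S')\le\rho_B\le\tfrac34(S+S').\tag{A.4}$$

By (A.3), $\rho_B$ is exact on $\Pi_m$. It is unbiased because $S$ and $S'$ are independent and each has mean $\lambda$.

We also need a sharp variance bound. The variance of $(S+S')(f)/2$ is at most $|\Delta|\,\|f\|_2^2/(2k)$. By (A.1), the oscillation of $q\in R$ over a cell is at most $C\|q\|_1/\gamma$, where $C$ depends only on $d$ and $m$. Conditioning on $S'$ and using (A.3) and Jensen's inequality,

$$E\{(S-\lambda)(A'f)\}^2\le\frac{|\Delta|}{k}\frac{C^2}{\gamma^2}E\|A'f\|_1^2\le\frac{|\Delta|}{k}\frac{4\Lambda^2C^2}{\gamma^2}\|f\|_2^2.$$

Consequently, with $C_0$ depending only on $d$, $m$, and $\Lambda$,

$$\|(\rho_B-\lambda)(f)\|_{(2)}\le(1+C_0/\gamma)\,(|\Delta|/2k)^{1/2}\|f\|_{2,B}.\tag{A.5}$$

**CHOICE OF THE PARAMETERS.** We choose, in this order, a number $\delta$, the integer $\gamma$, an integer $H$, and a threshold $n_*$.

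Take $\delta\in(0,1/8)$ with $(1+\delta)(1-4\delta)^{-1/2}+2\delta\le(1+\epsilon)^{1/2}$. For finite $r$, let $m_j=r-1$ at all levels. For $r=\infty$, let

$$m_j=2d+3+j\quad(j<J),\qquad m_J=\lfloor n^{1/(2d+1)}\rfloor.$$

Take $\gamma$ so large that $4\Lambda\theta\le1$ and, for $m=m_0$, $C_0/\gamma\le\delta$. Put $G_j=\gamma(m_j+1)^2$.

Let $u=4d+2$, $H_0=1$, $H_1=H$, and $H_{j+1}=H_j^u$ for $j\ge1$. Set

$$K=\frac{2HG_0^d}{1-3\delta},\qquad M=\lfloor(n/K)^{1/d}\rfloor,\qquad J=\max\{j:H_j\le M\}.$$

Then $KM^d\le n$ and $KM^d/n\to1$. Also $J\to\infty$ and $J=O(\log\log n)$.

For $j<J$, the partition $\mathcal P_j$ is obtained by cutting each axis at the points $iH_j/M$ with $1\le i\le M/H_j-1$. Let $\mathcal P_J=\{Q\}$. These partitions are nested. For $j<J$, the sides of the boxes in $\mathcal P_j$ lie between $H_j/M$ and $\ell_j=2H_j/M$, and the boxes in $\mathcal P_0$ are cubes of side $1/M$. Put $\ell_J=1$.

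Divide the indices $1,\ldots,n-1$ into disjoint groups of sizes

$$n_0=\lfloor(1-\delta)n\rfloor,\qquad n_j=\lfloor\delta2^{-j-2}n\rfloor\quad(1\le j<J),\qquad n_J=\lfloor\delta n/2\rfloor,$$

leaving any remaining indices unused. Take $k=H$ at level $0$ and $k=1$ at the other levels. A box at level $j$ is good if each of its $G_j^d$ cells contains at least $2k$ points of group $j$. In each cell, the first $k$ of these points in order of index form $S$, and the next $k$ form $S'$.

Let $\mathcal N$ be the $\sigma$-field that records, for each point in a group, the cell of that group's level in which it falls. Goodness is $\mathcal N$-measurable. Given $\mathcal N$, the samples $S$ and $S'$ of all good boxes are independent stratified samples.

For finite $r$, let $\beta_j=0$. For $r=\infty$, let

$$\beta_j=16\Lambda\,b_j^{2d}\,(2d\,\omega_jb_j^2)^{m_{j-1}+1},\tag{A.6}$$

where $b_j=2m_j+2$, $\omega_j=2H_{j-1}/H_j$ for $1\le j<J$, and $\omega_J=2H_{J-1}/M$. Note that $\omega_j$ bounds the ratio of each side of a child to the corresponding side of its parent.

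Let $\pi_j$ be the largest probability that a given box at level $j\geq 1$ has a bad child, and let $\pi_*=P(Q\text{ is bad})$. Define

$$e_j=6(\beta_j+\pi_j^{1/2})(n\ell_j^d)^{1/2}\qquad(1\le j\le J).$$

We now bound these quantities for large $H$ and then for large $n$. Up to (A.7), constants do not depend on $H$ or $j$. We use repeatedly that $H_j\ge H^j$, whereas $G_j$ and $b_j$ grow at most polynomially in $j$ for $j<J$.

A cell at level $0$ has a binomial count with mean at least $2H(1-2\delta)/(1-3\delta)$. By Chernoff's bound, it has fewer than $2H$ points with probability at most $e^{-cH}$. For $1\le j<J$, a cell at level $j$ has mean count at least

$$\delta2^{-j-3}K(H_j/G_j)^d\ge H_j^{1/2},$$

so it has fewer than two points with probability at most $\exp(-H_j^{1/2}/8)$. A box at level $j<J$ has at most $(2H_j)^d$ children. A union bound over their cells gives

$$\pi_j\le C\exp(-cH_j^{1/(2u)})\qquad(1\le j<J).$$

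If $r=\infty$ and $1\le j<J$, then $\omega_j\le2H_j^{-1/2}$. For large $H$ we thus have $2d\,\omega_jb_j^2\le H_j^{-1/4}$ and $16\Lambda b_j^{2d}\le H_j^{1/4}$, so that $\beta_j\le H_j^{-(2d+2+j)/4}$. Since $n\ell_j^d\le2^{d+1}KH_j^d\le CH_j^{d+1}$, it follows for every $r$ that

$$e_j\le\bar e_j:=C\{H_j^{-j/4}+\exp(-cH_j^{1/(2u)})\}\qquad(1\le j<J).\tag{A.7}$$

Fix $H$ so large that the preceding inequalities hold and $\sum_{j\geq 1}\bar e_j\le\delta/2$. From (A.7),

$$\sum_{j\ge1}\bar e_jH_j^s<\infty\quad\text{for every }s.\tag{A.8}$$

It remains to treat level $J$. For $J\ge2$ we have $M^{1/u^2}<H_{J-1}\le M^{1/u}$. The lower bound shows that

$$\pi_J\le(MG_{J-1})^d\exp(-H_{J-1}^{1/2}/8)$$

decays faster than every power of $n$. If $r=\infty$, then $b_J^2\le CM^{2d/(2d+1)}=CM^{1-2/u}$, and the upper bound gives $2d\,\omega_Jb_J^2\le CM^{-1/u}$. Because $m_{J-1}\to\infty$, (A.6) shows that $\beta_J$ also decays faster than every power of $n$. Finally, a cell of $Q$ has mean count $n_JG_J^{-d}\ge cn^{1/(2d+1)}$. Hence

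$$e_J=O(n^{-t})\ \text{ for every }t,\qquad\pi_*\le C\exp(-cn^{1/(2d+1)}).\tag{A.9}$$

Choose $n_*$ so that, for $n\ge n_*$, the estimates above hold, $J\ge2$, $m_J\ge m_{J-1}$, and

$$\sum_{j=1}^Je_j\le\delta,\qquad n\pi_*\le\delta^2,\qquad(1-3\delta)KM^d\ge(1-4\delta)n.\tag{A.10}$$

Since $n\ell_j^d\ge1$, this implies $\beta_j<1$ and $\sum_j\pi_j\le\delta$. For $n<n_*$ we use the sample mean, which satisfies all the required bounds once the constants are enlarged. From now on, $n\ge n_*$.

**PROOF OF THEOREM 1.** We allow $r$ to be finite as well, with $s\le r$ in (c), except in the proof of (d).

We claim that, for each good box $B$ at level $j$, the measure $\mu_B$ is nonnegative, is exact on $\Pi_{m_j}$, and satisfies $E(\mu_B(f)\mid\mathcal N)=\int_Bf$. This has been shown when $\mu_B=\rho_B$. We proceed by induction on $j$ and consider (2.3).

Exactness follows from (A.3). Given $\mathcal N$, the measure $\tilde\mu_B$ has mean $\lambda$ on $B$, and it is independent of $A$ because it uses only groups below $j$. The subtracted term therefore has conditional mean zero, which proves unbiasedness.

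For finite $r$, the subtracted term vanishes, since $\tilde\mu_B$ is exact on $R=\Pi_{r-1}$. For $r=\infty$, rescale $B$ to the unit cube and let $q\in R$. By Taylor's formula and (A.1), on each child $q$ differs from a member of $\Pi_{m_{j-1}}$ by at most

$$(2d\,\omega_jb_j^2)^{m_{j-1}+1}\,b_j^{2d}\,\|q\|_1.$$

On each child, $\tilde\mu_B-\lambda$ annihilates $\Pi_{m_{j-1}}$ and has total variation at most twice the volume of that child. Thus $|(\tilde\mu_B-\lambda)(q)|\le\beta_j\|q\|_{1,B}/(8\Lambda)$, and (A.3) gives

$$|(\tilde\mu_B-\lambda)(Af)|\le\tfrac14\beta_jS(|f|).\tag{A.11}$$

Since $\beta_j\rho_B\ge\beta_jS/4$ by (A.4), we obtain $\mu_B\ge0$, and the claim is proved. As $U_n$ is independent of $\mathcal N$, the weights are nonnegative, they sum to one, and (a) holds.

We next decompose the error by levels. Let $\nu_B$ be $\mu_B-\lambda$ on $B$ if $B$ is good, and let $\nu_B=0$ if $B$ is bad. Let $t_B=1-\beta_j$ if $B$ is at a level $j\ge1$ and $B$ and all its children are good, and let $t_B=0$ otherwise. Put

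$$\eta_B=\nu_B-t_B\sum_{B'\text{ child of }B}\nu_{B'}.$$

Then $\eta_B=0$ if $B$ is bad, and $\eta_B=\rho_B-\lambda$ if $B$ is good and $t_B=0$. In the remaining case,

$$\eta_B(f)=\beta_j(\rho_B-\lambda)(f)-(1-\beta_j)(\tilde\mu_B-\lambda)(Af).$$

Let $t_B^*$ be the product of $t_{B'}$ over the boxes $B'$ at higher levels that contain $B$, and set $X_j(f)=\sum_{B\in\mathcal P_j}t_B^*\eta_B(f)$. Telescoping gives

$$\sum_{j\le i}X_j(f)=\sum_{B\in\mathcal P_i}t_B^*\nu_B(f)\qquad(0\le i\le J),\tag{A.12}$$

and hence

$$\hat\alpha_n-\alpha=\sum_{j=0}^JX_j(f)+(f(U_n)-\alpha)\,1\{Q\text{ is bad}\}.\tag{A.13}$$

The coefficients $t_B^*$ are $\mathcal N$-measurable and lie in $[0,1]$. Given $\mathcal N$, the variables $\eta_B(f)$, $B\in\mathcal P_j$, are independent and centered. For $j\ge1$, each $\eta_B$ annihilates $\Pi_{m_{j-1}}$.

Jensen's inequality gives $E(S(|f|)^p\mid\mathcal N)\le|B|^{p-1}\|f\|_{p,B}^p$. Together with (A.4) and (A.11), this shows that

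$$E|\eta_B(f)|^p\le3^p(\beta_j^p+\pi_j)\,|B|^{p-1}\|f\|_{p,B}^p\qquad(j\ge1).$$

At level $0$ the same bound holds with $\beta_j^p+\pi_j$ replaced by $1$. For independent centered variables and $1\le p\le2$, von Bahr and Esseen (1965) proved that $E|\sum\xi_i|^p\le2\sum E|\xi_i|^p$. Apply this conditionally on $\mathcal N$, and use $n\ell_j^d\ge1$ and $1-1/p\le1/2$, to obtain

$$\|X_0(f)\|_{(p)}\le Cn^{-1+1/p}\|f\|_p,\qquad\|X_j(f)\|_{(p)}\le e_j\,n^{-1+1/p}\|f\|_p\quad(j\ge1).\tag{A.14}$$

To prove (b), we may assume that $\alpha=0$, so that $\|f\|_2=\sigma$. At level $0$, (A.10) gives

$$\frac{|\Delta|}{2k}=\frac1{(1-3\delta)KM^d}\le\frac1{(1-4\delta)n}.$$

By (A.5) and conditional independence, $\|X_0(f)\|_{(2)}\le(1+\delta)(1-4\delta)^{-1/2}\sigma n^{-1/2}$. By (A.10) and (A.14), the other terms of (A.13) contribute at most $2\delta\sigma n^{-1/2}$. The choice of $\delta$ now gives (b).

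For (c), the case $s=0$ follows from (A.9), (A.10), (A.13), and (A.14). Let $s\ge1$, and put $i=\max(0,s-1-m_0)$, so that $i=0$ when $r$ is finite. We may assume that $i<J$, since the finitely many other values of $n$ are covered by the case $s=0$. Then $m_j\ge s-1$ for all $j\ge i$.

The Bramble–Hilbert lemma on the unit cube, rescaled to each box, provides a function $f_j$ that agrees with a member of $\Pi_{s-1}$ on each box of $\mathcal P_j$ and satisfies

$$\|f-f_j\|_p\le C\ell_j^s\|f\|_{W_p^s}.$$

For $j>i$ we have $X_j(f_j)=0$. By (A.12), $\sum_{j\le i}X_j(f_i)=0$. We may therefore replace $f$ by $f-f_i$ in the terms of (A.13) with $j\le i$, and by $f-f_j$ in those with $j>i$. Then (A.14) yields

$$\|\hat\alpha_n-\alpha\|_{(p)}\le Cn^{-1+1/p}\Big(\ell_i^s+\sum_{j>i}e_j\ell_j^s\Big)\|f\|_{W_p^s}+2\pi_*^{1/p}\|f\|_p.$$

By (A.7)–(A.9), the expression in parentheses is $O(M^{-s})=O(n^{-s/d})$, and $\pi_*$ decays faster than every power of $n$. This proves (c).

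For (d), note that $\Omega$ contains a product of closed ellipses with foci $0$ and $1$. Truncating the Chebyshev expansion of $f\in\mathcal A(\Omega)$ therefore gives a $q\in\Pi_{m_J}$ with $\|f-q\|_\infty\le Ce^{-cm_J}$. If $Q$ is good, then $\mu_Q$ is a probability measure that integrates $q$ exactly, so $|\hat\alpha_n-\alpha|\le2Ce^{-cm_J}$. If $Q$ is bad, the error is at most $2$. The bound on $\pi_*$ in (A.9) completes the proof. ∎

**PROOF OF THEOREM 2.** Only the limit statements remain to be proved. By (c) with $s=r$ and $p=2$, and since $\tau$ is continuous on $W_2^r$, it suffices to treat $f\in C^\infty(Q)$. Constants may now depend on $f$. Here $t_B\in\{0,1\}$. Taylor's formula and exactness give $|\nu_B(f)|\le C|B|\ell_j^r$ for $B\in\mathcal P_j$.

Fix a level $L$, and for $J>L$ let $Z_L=\sum_{B\in\mathcal P_L}\nu_B(f)$. By (A.12) and (A.13),

$$\hat\alpha_n-\alpha-Z_L=-\sum_{B\in\mathcal P_L}(1-t_B^*)\nu_B(f)+\sum_{j>L}X_j(f)+(f(U_n)-\alpha)\,1\{Q\text{ is bad}\}.$$

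If $t_B^*=0$, then either $Q$ is bad or a box at a higher level containing $B$ has a bad child. Thus

$$P(t_B^*=0)\le\pi_*+\sum_{j>L}\pi_j\qquad(B\in\mathcal P_L).\tag{A.15}$$

Since $\pi_j\le e_j^2$, conditional independence shows that the first sum has second moment at most $C\ell_L^{2r+d}(\pi_*+\sum_{j>L}e_j^2)$. As in the proof of (c), the second sum has root mean square at most $Cn^{-1/2}\sum_{j>L}e_j\ell_j^r$. The constants here do not depend on $L$. It follows from (A.7)–(A.9) that

$$\lim_{L\to\infty}\limsup_{n\to\infty}\,n^{1/2+r/d}\|\hat\alpha_n-\alpha-Z_L\|_{(2)}=0.\tag{A.16}$$

Keep $L$ fixed. All but $O(M^{d-1})$ boxes of $\mathcal P_L$ are cubes of side $H_L/M$. Call these boxes *regular*; they are all subdivided in the same way. For a regular box $B$ with lower corner $x_B$, let $\xi_B$ be the vector with entries

$$M^{r+d}\,\nu_B\big((x-x_B)^a/a!\big),\qquad|a|=r.$$

These vectors are bounded uniformly in $n$, and Taylor's formula gives

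$$\nu_B(f)=M^{-r-d}\{\nabla^rf(x_B)^\top\xi_B+O(1/M)\}.$$

Given $\mathcal N$, the remainders and the contributions of the irregular boxes are centered and independent across boxes. Therefore

$$M^{r+d/2}Z_L=M^{-d/2}\sum_{B\text{ regular}}\nabla^rf(x_B)^\top\xi_B+o(1)\quad\text{in mean square.}\tag{A.17}$$

Given $\mathcal N$, the $\xi_B$ are also independent and centered. By scaling, the conditional covariance matrix $\Phi_B$ of $\xi_B$ is a fixed function of the finitely many indicators that record which of $B$ and its descendants are good. This function does not depend on $n$.

For two distinct regular boxes, the joint law of the relevant cell counts does not depend on the pair. The counts are multinomial within each group and independent between groups. Since $n/M^d\to K$ and each $n_j/n$ with $j\le L$ converges, they converge jointly to independent Poisson variables. Hence $E\Phi_B$ tends to a matrix $\bar\Phi_L$, and the covariances between entries of $\Phi_B$ and $\Phi_{B'}$ tend to zero uniformly in $B\ne B'$.

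The conditional variance of the normalized sum in (A.17) consequently converges in mean square to $H_L^{-d}\int(\nabla^rf)^\top\bar\Phi_L\nabla^rf$. Its summands are $O(M^{-d/2})$, so Lindeberg's theorem applies conditionally on $\mathcal N$. With $\Gamma_L=K^{1+2r/d}H_L^{-d}\bar\Phi_L$, we conclude that

$$n^{1/2+r/d}Z_L\Rightarrow\tau_L(f)N(0,1),\qquad\tau_L^2(f)=\int_Q(\nabla^rf)^\top\Gamma_L\nabla^rf\,dx,$$

and that the second moments converge.

By (A.16) and the triangle inequality, $\tau_L(f)$ is a Cauchy sequence in $L$. Taking for $f$ the homogeneous polynomials of degree $r$ shows that $\Gamma_L$ converges to a matrix $\Gamma$. Now (A.16) and Theorem 3.2 of Billingsley (1999) give (2.5), and (A.16) also gives the convergence of the variance.

To see that $\Gamma$ is positive definite, let $q\ne0$ be a homogeneous polynomial of degree $r$. Let $\zeta$ be the variance of $\rho(q)$, where $\rho$ is the local rule of level $0$ rescaled to the unit cube. By (2.2),

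$$E\{(\rho-\lambda)(q)\mid S\}=\tfrac12(S-\lambda)(q-EA'q).$$

Since $EA'q\in\Pi_{r-1}$, the polynomial $q-EA'q$ is not constant on any cell. Thus $\zeta>0$.

For finite $r$, each $\eta_B$ is either $0$ or $\rho_B-\lambda$. The terms of (A.13) are therefore conditionally independent given $\mathcal N$, and so they are orthogonal. For $B\in\mathcal P_0$, the event $t_B^*=1$ implies that $B$ is good, and it has probability at least $1/2$ by (A.10) and (A.15). A translation changes $q$ only by a member of $\Pi_{r-1}$. Hence, for $f=q$,

$$\operatorname{var}\hat\alpha_n\ge EX_0(q)^2\ge\tfrac12\zeta M^{-2r-d}.$$

This gives $\tau(q)>0$. Since $\nabla^rq$ is an arbitrary nonzero constant vector, $\Gamma$ is positive definite. ∎

**PROOF OF THEOREM 3.** For (a), we repeat the classical argument. Let $\phi\ge0$ be a nonzero smooth function supported in the interior of $Q$, and let $h=(2n)^{-1/d}$. For a small constant $c$, the function $f(x)=c\,h^{s-d/p}\phi(x/h)$ lies in the unit ball of $W_p^s$, and its integral is a constant multiple of $n^{-s/d-1+1/p}$. With probability at least $1/2$, no $U_i$ lies in $[0,h]^d$, and then $f$ and $-f$ produce the same data. One of them must therefore have mean absolute error at least $\lambda(f)/2$.

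For (b), let $P_N$ be the Legendre polynomial of degree $N$ on $[0,1]$, and let $z$ be its smallest zero. Then $cN^{-2}\le z\le CN^{-2}$ (Szegő 1975, Theorem 6.21.2). Let $q$ be the multiple of $P_N(x)/(x-z)$ with $\int_0^1q^2=1$. Orthogonality gives $\int_0^1(x-z)q^2=0$, so that $\int_0^1xq^2=z$. Define

$$f(x)=\Big(2dz-\sum_{i=1}^dx_i\Big)\prod_{i=1}^dq(x_i)^2.$$

Then $\lambda(f)=dz$, while $f\le0$ on $Q\setminus[0,2dz]^d$.

By (A.1), $|f|\le CN^{2d}$ on $Q$. Since $\Omega$ is bounded, Bernstein's inequality for the growth of a polynomial off an interval, applied in each variable, gives $|f|\le e^{CN}$ on $\Omega$. Hence $e^{-CN}f\in\mathcal A(\Omega)$.

Suppose that $N$ is large enough that $2dz\le1/2$. No sample point lies in $[0,2dz]^d$ with probability

$$(1-(2dz)^d)^n\ge\exp(-CnN^{-2d}).$$

On this event, any nonnegative weights give an estimate that is at most zero. The root mean square error for $e^{-CN}f$ is thus at least $dz\exp(-CN-CnN^{-2d})$. Taking $N$ to be a sufficiently large constant multiple of $\lceil n^{1/(2d+1)}\rceil$ proves (b).

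For (c), divide $Q$ into $N$ congruent cubes $\Delta$, and let $f$ take independent random signs on them, so that $\sigma^2\le1$. Let $\mu$ be the measure with mass $w_i$ at $U_i$. Averaging the assumed bound over the signs and using $w_i\ge0$ gives

$$\frac1n\ge E\sum_\Delta\Big(\mu(\Delta)-\frac1N\Big)^2=E\sum_\Delta\mu(\Delta)^2-\frac1N\ge E\sum_iw_i^2-\frac1N.$$

Letting $N\to\infty$ yields $E\sum_i(w_i-1/n)^2=E\sum_iw_i^2-1/n\le0$. ∎

## References

Bakhvalov, N. S., "On the Approximate Calculation of Multiple Integrals" (1959); English translation in *J. Complexity*, 31 (2015), 502–516.

Billingsley, P., *Convergence of Probability Measures*, 2nd ed., Wiley, New York, 1999.

Blanchet, J., H. Chen, Y. Lu, and L. Ying, "When Can Regression-Adjusted Control Variates Help? Rare Events, Sobolev Embedding and Minimax Optimality," arXiv:2305.16527, 2023.

Chopin, N. and M. Gerber, "Higher-Order Monte Carlo through Cubic Stratification," *SIAM J. Numer. Anal.*, 62 (2024), 229–247.

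Dai, F. and Y. Xu, *Approximation Theory and Harmonic Analysis on Spheres and Balls*, Springer, New York, 2013.

DiCiccio, T. J. and P. W. Glynn, "On the Value of Function Evaluation Location Information in Monte Carlo Simulation," *Management Sci.*, 41 (1995), 733–737.

Einmahl, J. H. J. and M. C. A. van Zuijlen, "On the Approximation of an Integral by a Sum of Random Variables," *J. Appl. Math. Stochastic Anal.*, 11 (1998), 107–114.

Glaubitz, J., "Construction and Application of Provable Positive and Exact Cubature Formulas," arXiv:2108.02848, 2021.

Haber, S., "Stochastic Quadrature Formulas," *Math. Comp.*, 23 (1969), 751–764.

Hille, E., G. Szegő, and J. D. Tamarkin, "On Some Generalizations of a Theorem of A. Markoff," *Duke Math. J.*, 3 (1937), 729–739.

Krieg, D. and E. Novak, "A Universal Algorithm for Multivariate Integration," *Found. Comput. Math.*, 17 (2017), 895–916.

Krieg, D., E. Novak, and M. Sonnleitner, "Recovery of Sobolev Functions Restricted to iid Sampling," *Math. Comp.*, 91 (2022), 2715–2738.

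Leluc, R., F. Portier, J. Segers, and A. Zhuman, "Speeding up Monte Carlo Integration: Control Neighbors for Optimal Convergence," *Bernoulli*, 31 (2025); arXiv:2305.06151.

Mhaskar, H. N., F. J. Narcowich, and J. D. Ward, "Spherical Marcinkiewicz–Zygmund Inequalities and Positive Quadrature," *Math. Comp.*, 70 (2001), 1113–1130.

Migliorati, G. and F. Nobile, "Stable High-Order Randomized Cubature Formulae in Arbitrary Dimension," *J. Approx. Theory*, 275 (2022); arXiv:1812.07761.

Neumayer, S., M. Schäfer, and T. Ullrich, "Random Nodes with Positive Weights: Richter–Tchakaloff Rules and Optimal Positive Quadrature," arXiv:2610.32699, 2026.

Novak, E., *Deterministic and Stochastic Error Bounds in Numerical Analysis*, Lecture Notes in Mathematics 1349, Springer, Berlin, 1988.

Oates, C. J., M. Girolami, and N. Chopin, "Control Functionals for Monte Carlo Integration," *J. Roy. Statist. Soc. Ser. B*, 79 (2017), 695–718.

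Stehr, M. and M. Kiderlen, "Asymptotic Variance of Newton–Cotes Quadratures Based on Randomized Sampling Points," *Adv. Appl. Probab.*, 52 (2020), 1284–1307.

Szegő, G., *Orthogonal Polynomials*, 4th ed., American Mathematical Society, Providence, RI, 1975.

von Bahr, B. and C.-G. Esseen, "Inequalities for the $r$th Absolute Moment of a Sum of Random Variables, $1\le r\le2$," *Ann. Math. Statist.*, 36 (1965), 299–303.

Wilson, M. W., "Necessary and Sufficient Conditions for Equidistant Quadrature Formula," *SIAM J. Numer. Anal.*, 7 (1970), 134–141.

Yakowitz, S., J. E. Krimmel, and F. Szidarovszky, "Weighted Monte Carlo Integration," *SIAM J. Numer. Anal.*, 15 (1978), 1289–1300.
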